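# Gradient Descent Through a Lossless Lifting Reaches the Algorithmic Threshold of Random Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Instance-wise neural solvers for MAP inference reparameterize the logits of a product distribution and run gradient descent on its expected energy. We prove that a suitable reparameterization takes this scheme to the algorithmic threshold on random Markov random fields of large degree. The lifting is residual and lossless. It consists of node embeddings, a fixed decoder and one normalization layer, and it reads neither the graph nor the tables. For every factor order and every label set, noisy gradient descent from a random start attains an explicit stochastic-control value ALG in a number of steps independent of the number of variables. We prove a matching bound for unbiased local algorithms of any radius, and for all local algorithms on Max-$q$-Cut, XOR and NAE-SAT. For Max-Cut, under the standard no-overlap-gap condition, the resulting cut is optimal up to $o(\sqrt d)$ per vertex, where $d$ is the degree.

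## 1 Introduction

Let $E(x)$ be a sum of factor tables over variables $x_1,\dots,x_N\in[q]$. MAP inference seeks a minimizer of $E$. A popular neural heuristic lets a network output one marginal per variable, trains it on a single instance to minimize the expected energy, and rounds the result (Schuetz et al., 2022).

The quality of this heuristic is disputed. On random regular graphs, published implementations have been matched or beaten by simple classical heuristics (Angelini & Ricci-Tersenghi, 2023; Boettcher, 2023). The best guarantees on such graphs come from incremental message passing (El Alaoui et al., 2023), which is not a descent method.

Wang et al. (2024) identified what a network can contribute. A residual lifting $z=u+\rho(v)$ of the logits preserves the infimum and the critical-point structure, so it can help only by changing the metric of the descent. Their rates of convergence in energy apply once the iterate is within the MAP gap of the optimum. The basic question remains: *how good a solution can lifted gradient descent find from a random start?*

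We answer this question for random instances of large degree, with three contributions.

- We construct an instance-oblivious residual lifting under which noisy gradient descent on the exact multilinear energy attains a value ALG in linear time (Theorem 4.2). The loss has no penalty term, and the step sizes are constant.
- We prove that no unbiased local algorithm exceeds ALG, for arbitrary order and label set (Theorem 4.5). For standard symmetric models the bound covers all local algorithms, including every bounded-depth message-passing GNN with fixed weights (Corollary 4.6).
- We deduce that, under the no-overlap-gap condition, lifted gradient descent finds asymptotically maximum cuts in random regular graphs (Corollary 4.7).

**Related work.** Appendix A compares these results with message passing, Hessian methods and overlap-gap bounds, and credits the ideas we borrow.

## 2 Preliminaries

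**Random Markov random fields.** Fix $q,k\ge2$ and a finitely supported law $\mathcal P$ on tables $f:[q]^k\to[-1,1]$ that is invariant under permuting the arguments. An instance of degree $d$ has $dN/k$ factors. Their argument slots are matched uniformly at random to $d$ copies of each variable, conditioned on no factor containing a variable twice. The tables $f_a\sim\mathcal P$ are independent, and $E(x)=\sum_af_a(x_a)$. Two variables are adjacent if they share a factor.

"With high probability" (w.h.p.) refers to $N\to\infty$ with $d$ fixed. We use two standard facts. The conditioning event has probability bounded away from zero. For fixed $\ell$, w.h.p. only $o(N)$ variables lie within distance $\ell$ of a cycle of length at most $\ell$.

**Multilinear energy.** Write marginals as $p_i=\frac1q\mathbf 1+m_i$. Then $m_i$ lies in the centered simplex $K\subset V=\mathbf 1^\perp$. Extend each table multi-affinely to $V^k$, and put
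$$F(m)=\sum_af_a(m_a),\qquad H(m)=\frac{F(0)-F(m)}{\sqrt d}.$$
Thus $F$ is the expected energy, and $H$ is the normalized gain over a uniformly random assignment. Rounding by conditional expectations turns any $m$ into an assignment with $E(x)\le F(m)$.

**Local algorithms.** Give the variables independent random seeds. An *$R$-local rule* outputs each $m_i\in K$ as a function of the seeds within distance $R$ of $i$. This function may depend on the whole instance. The rule is *unbiased* if $\mathbb Em_i=0$ for all $i$, where the expectation is over the seeds. It is a *local algorithm* if $m_i$ is a fixed function of the rooted radius-$R$ ball, with its tables and seeds.

We write $\|\cdot\|_*$ for the nuclear norm and $A_+$ for the positive part of a symmetric matrix.

## 3 Methodology

### 3.1 The heat lifting

A *decoder* is a mean-zero trigonometric polynomial $g:\mathbb T^D\to\operatorname{int}K$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$. Its heat evolution
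$$g_s(w)=\sum_{\omega\ne0}e^{-s|\omega|^2/2}\,\hat g(\omega)\,e^{\mathrm i\omega\cdot w},\qquad s\ge0,$$
takes values in $\operatorname{int}K$ and satisfies $\partial_sg_s=\frac12\Delta g_s$.

The trainable parameters are embeddings $w_i\in\mathbb R^D$, one scalar $\tau$, and free logits $u_i\in\mathbb R^q$. Given constants $\Omega$, $L\ge1$ and an integer $n\ge2$, define
$$c_\omega=\frac1N\sum_ie^{\mathrm i\omega\cdot w_i},\qquad P(w)=\sum_{0<|\omega|\le\Omega}|c_\omega|^2,\qquad s=\tau^2+(LP(w))^n,$$
$$z_i=u_i+\log\Big(\tfrac1q\mathbf 1+g_s(w_i)\Big),\qquad p_i=\operatorname{softmax}(z_i).\tag{1}$$

The statistic $P$ acts as a normalization layer. When the embeddings stop being equidistributed, it blurs the decoder. The map (1) has the form $z=u+\rho(w,\tau)$ with $\rho$ smooth, so it is lossless in the sense of Wang et al. (2024).

### 3.2 Training and decoding

Let $\Phi(w,\tau,u)$ be the value of $H$ at the marginals (1). Ascent on $\Phi$ is descent on $F$. Start from independent uniform $w_i$, $\tau=\tau_0$ and $u=0$, and run $J$ epochs. Each epoch first applies a *kick*, which adds an independent uniform element of $\{\pm\nu\}$ to every coordinate of $w$. It then takes $T$ simultaneous steps
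$$w\leftarrow w+\eta\nabla_w\Phi,\qquad \tau\leftarrow\tau+\frac\kappa N\,\partial_\tau\Phi,\qquad u\leftarrow u+\kappa^2\nabla_u\Phi.\tag{2}$$
At the end, round by conditional expectations.

The substitution $w=(\sqrt\eta/\kappa)w'$, $\tau=(\kappa N)^{-1/2}\tau'$ turns (2) into ordinary gradient steps with the single step size $\kappa^2$. Each step costs $O(N)$ operations.

## 4 Theory: The Threshold of Lifted Gradient Descent

All proofs are in Appendix B.

**The threshold.** Let $\partial_1f\in V$ and $\partial_{12}f\in\operatorname{End}(V)$ denote derivatives in the indicated arguments. For positive semidefinite $Q,S$ on $V$, put
$$\zeta(Q)=\mathbb E\big[\partial_1f\,\partial_1f^\top\big],\qquad \Gamma(Q,S)=(k-1)\,\mathbb E\big[\partial_{12}f\;S\;\partial_{12}f^\top\big].$$
Here $f\sim\mathcal P$, and the remaining arguments are independent and centered with covariance $Q$. By multi-affinity both expressions are polynomials in $Q$, and $\Gamma(Q,S)$ is the derivative of $\zeta$ at $Q$ in direction $S$.

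**Definition 4.1.** A *control* is a $K$-valued martingale $M_t=\int_0^t\sigma\,dB$ on a bounded time interval, adapted to a finite-dimensional Brownian motion $B$. With $Q_t=\mathbb EM_tM_t^\top$ and $S_t=\mathbb E\sigma_t\sigma_t^\top$, set
$$\mathcal R(M)=\int\mathbb E\big\|\Gamma(Q_t,S_t)^{1/2}\sigma_t\big\|_*\,dt,\qquad \mathrm{ALG}=\sup_M\mathcal R(M).$$

The supremum is finite by Cauchy–Schwarz. For $q=2$ this is, after a change of time and normalization, the control problem of El Alaoui et al. (2021).

**Theorem 4.2 (Lifted gradient descent attains ALG).** *For every $\mathcal P$ and $\varepsilon>0$ there is $d_0$ with the following property. For each $d\ge d_0$ there are a decoder and constants $\Omega,L,n,\tau_0,\eta,\kappa,\nu,T,J$, all independent of $N$ and of the instance, such that w.h.p. over the instance the method of Section 3 returns $x$ with*
$$E(x)\le F(0)-(\mathrm{ALG}-\varepsilon)\sqrt d\,N$$
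*with probability at least $1-\varepsilon$ over its own randomness.*

**Decoders realize every control.** For a decoder $g$ and uniform $w\in\mathbb T^D$, define
$$r(s)=\mathbb E\Big\|\Gamma\big(\mathbb Eg_sg_s^\top,\ \mathbb E\nabla g_s\nabla g_s^\top\big)^{1/2}\,\nabla g_s(w)\Big\|_*.$$

**Proposition 4.3.** *For every $\varepsilon>0$ some decoder has $\int_0^\infty r(s)\,ds\ge\mathrm{ALG}-\varepsilon$. For every decoder, $r$ is continuous and is either everywhere positive or identically zero.*

**Curvature or progress.** Put $\Psi(w,s)=H((g_s(w_i))_i)$ and
$$\Theta=-\partial_s\Psi,\qquad \chi=nL^nP^{n-1}\sum_{0<|\omega|\le\Omega}|\omega|^2|c_\omega|^2\ \ge\ n(s-\tau^2).$$
Thus $\Theta$ is the rate at which sharpening the decoder increases the gain.

**Proposition 4.4.** *Fix a decoder with $r>0$, and fix $\varepsilon>0$. There are $\Omega$, $\delta>0$ and $d_0$ such that, for $d\ge d_0$ and fixed $L,n$, the following holds w.h.p. At every point with $u=0$ and $P(w)\le\delta$,*
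$$(1-\chi)\,\Theta+C_d\operatorname{Tr}(\nabla_w^2\Phi)_+\ \ge\ (1-\varepsilon)\,r(s)\,N-O(1),\tag{3}$$
*where $C_d$ does not depend on $N$.*

Inequality (3) drives the main theorem. Either $\Phi$ has linearly many directions of positive curvature, which the kicks find, or sharpening pays at the rate $r(s)$. The inequality is uniform over equidistributed embeddings, so we never need to determine the law of the trajectory.

**The matching bound.**

**Theorem 4.5 (Local rules do not exceed ALG).** *There is $C=C(\mathcal P)$, and for every $\varepsilon>0$ there are $\delta>0$ and $d_0$, with the following property. For $d\ge d_0$ and any fixed $R$, w.h.p. every $R$-local rule satisfies $\mathbb EH(m)-H(\mathbb Em)\le CN$, and every such rule with $\frac1N\sum_i|\mathbb Em_i|^2\le\delta$ satisfies*
$$\mathbb EH(m)-H(\mathbb Em)\le(\mathrm{ALG}+\varepsilon)N.$$

Identify the labels with $\mathbb Z_q$. Call $\mathcal P$ *shift-symmetric* if two conditions hold:

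1. $\mathcal P$ is invariant under $f\mapsto f(\cdot+h)$ for every $h\in\mathbb Z_q^k$.
2. For each $f$ in its support and each position $j$, some $h$ with $h_j=1$ satisfies $f(\cdot+h)=f$.

Examples are random $k$-XOR, NAE-$k$-SAT, and equations $x_1+\dots+x_k=c \pmod q$ with uniform $c$.

**Corollary 4.6.** *Let $\mathcal P$ be shift-symmetric, or let it be the Max-$q$-Cut table $f=\mathbf 1[x_1=x_2]$. For $d\ge d_0(\varepsilon)$, every local algorithm of every radius has $\limsup_N\frac1N\mathbb EH\le\mathrm{ALG}+\varepsilon$, where the expectation includes the instance.*

**Maximum cuts.** Let $\mathsf P_*\approx0.7632$ be the Parisi constant. The *no-overlap-gap condition* says that the minimizer of the zero-temperature Parisi functional of the Sherrington–Kirkpatrick (SK) model is strictly increasing on $[0,1)$. It is used only in the next statement.

**Corollary 4.7.** *Assume the no-overlap-gap condition. For $\varepsilon>0$ and $d\ge d_0(\varepsilon)$, w.h.p. over a random $d$-regular graph, the method of Section 3 returns a cut within $\varepsilon\sqrt d\,N$ of the maximum with probability at least $1-\varepsilon$.*

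## 5 Conclusion

A lossless lifting changes only the metric of the descent, and on random instances of large degree this is enough to reach ALG. The network needs no access to the instance, because the gradient of the energy already passes the necessary messages. The lifting only has to keep the embeddings equidistributed and sharpen the decoder slowly. On the symmetric models above, no local algorithm does better at order $\sqrt d$.

## References

- M. C. Angelini and F. Ricci-Tersenghi. Modern graph neural networks do worse than classical greedy algorithms in solving combinatorial optimization problems like maximum independent set. *Nat. Mach. Intell.*, 2023.
- S. Boettcher. Inability of a graph neural network heuristic to outperform greedy algorithms in solving combinatorial optimization problems. *Nat. Mach. Intell.*, 2023.
- A. Chen, N. Huang and K. Marwaha. Local algorithms and the failure of log-depth quantum advantage on sparse random CSPs. Preprint, 2023.
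- E. Csóka, B. Gerencsér, V. Harangi and B. Virág. Invariant Gaussian processes and independent sets on regular graphs of large girth. *Random Struct. Algorithms*, 2015.
- A. Dembo, A. Montanari and S. Sen. Extremal cuts of sparse random graphs. *Ann. Probab.*, 2017.
- A. El Alaoui, A. Montanari and M. Sellke. Optimization of mean-field spin glasses. *Ann. Probab.*, 2021.
- A. El Alaoui, A. Montanari and M. Sellke. Local algorithms for maximum cut and minimum bisection on locally treelike regular graphs of large degree. *Random Struct. Algorithms*, 2023.
- Z. Fan and A. Montanari. How well do local algorithms solve semidefinite programs? *STOC*, 2017.
- D. Gamarnik. Barriers for the performance of graph neural networks in discrete random structures. *PNAS*, 2023.
- B. Huang and M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. *FOCS*, 2022.
- D. Jekel, J. S. Sandhu and J. Shi. Potential Hessian ascent: the Sherrington–Kirkpatrick model. *SODA*, 2025.
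- C. Jin, R. Ge, P. Netrapalli, S. Kakade and M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.
- C. Jones, K. Marwaha, J. S. Sandhu and J. Shi. Random Max-CSPs inherit algorithmic hardness from spin glasses. *ITCS*, 2023.
- A. Montanari. Optimization of the Sherrington–Kirkpatrick Hamiltonian. *FOCS*, 2019.
- A. Montanari. Spin glass concepts in computer science, statistics, and learning. arXiv:2602.23326, 2026.
- M. Schuetz, J. K. Brubaker and H. Katzgraber. Combinatorial optimization with physics-inspired graph neural networks. *Nat. Mach. Intell.*, 2022.
- M. Sellke. The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses. *Comm. Pure Appl. Math.*, 2024.
- E. Subag. Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.*, 2021.
- Y. Wang, C. Ying, X. Luo and T. Yu. ReMAP: Lossless residual neural lifting for scalable MAP inference in arbitrary-order Markov random fields. arXiv:2411.18954, 2024.
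- M. Yau, N. Karalias, E. Lu, J. Xu and S. Jegelka. Are graph neural networks optimal approximation algorithms? *NeurIPS*, 2024.

## A Related work

**Neural optimization.** Residual liftings and their losslessness are due to Wang et al. (2024). Yau et al. (2024) show that GNNs can represent semidefinite approximation algorithms. Gamarnik (2023) applies overlap-gap barriers to bounded-depth GNNs. Theorem 4.2 concerns a different matter: what training on a single instance actually finds.

**Algorithms reaching the threshold.** For two labels, incremental message passing reaches the threshold in dense models (Montanari, 2019; El Alaoui et al., 2021) and in sparse ones (El Alaoui et al., 2023; Chen et al., 2023). Montanari (2026) surveys this work. Subag (2021) introduced the idea of converting the spectral edge of the Hessian into energy, on the sphere. Jekel et al. (2025) carried it to the SK model by taking steps in the top eigenspace of a corrected Hessian. Proposition 4.4 builds on this idea.

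For gradient dynamics, Sellke (2024) determined the Langevin threshold of pure spherical models. We know of no earlier proof that descent on the uncorrected energy reaches the threshold for discrete labels. We also know of no earlier matching bounds for more than two labels.

**Hardness.** Huang and Sellke (2022) prove tight hardness for Lipschitz algorithms in even Ising models, and Jones et al. (2023) transfer it to Boolean constraint problems. Theorem 4.5 treats local rules, a narrower class, but allows all orders and label sets. Our gradual exposure of the seeds is a continuous relative of their branching construction.

**Tools.** Lemma B.2 is a matrix-weighted hypergraph version of Gaussian waves (Csóka et al., 2015; Fan & Montanari, 2017). The use of periodic kicks to leave saddles follows Jin et al. (2017).

## B Proofs of Section 4

### B.1 Two lemmas on instances

For a coloring $c:[N]\to\mathcal C$, let $\pi_c$ be its empirical law. For a variable $i$, reorder the arguments of each factor $a\ni i$ cyclically so that they read $(i,j_2,\dots,j_k)$. Let $\mu_i^c$ be the empirical law of $(f_a,c_{j_2},\dots,c_{j_k})$ over these $d$ factors.

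**Lemma B.1 (Sampling).** *Fix a finite set $\mathcal C$ and $\varepsilon>0$. For large $d$, w.h.p. every coloring satisfies*
$$\frac1N\sum_i\big\|\mu_i^c-\mathcal P\otimes\pi_c^{\otimes(k-1)}\big\|_{\rm TV}\le\varepsilon.$$

*Proof.* Fix $c$ and sets $U_i\subset\operatorname{supp}\mathcal P\times\mathcal C^{k-1}$, and let $X=d\sum_i\mu_i^c(U_i)$. In the unconditioned model,
$$\mathbb EX=d\sum_i\big(\mathcal P\otimes\pi_c^{\otimes(k-1)}\big)(U_i)+o(N).$$
Swapping two slots or resampling one table changes $X$ by at most $2k$. Azuma's inequality gives $\Pr(X-\mathbb EX>\varepsilon dN/2)\le e^{-c_k\varepsilon^2dN}$. There are at most $C^N$ choices of $(c,(U_i))$, with $C$ independent of $d$. A union bound finishes the proof. ∎

By partitioning into small cells, the lemma extends to colors in a compact metric space. There the two laws are compared on any bounded equicontinuous family of test functions, and the test function may depend on $i$.

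**Lemma B.2 (Gaussian waves).** *Fix $D,k,B,\varepsilon$, and let $d$ be large. Consider a $k$-uniform hypergraph with degrees at most $d$ and girth at least a constant depending on $D,k,B,\varepsilon$. For adjacent $i,j$, let $A_{ij}=A_{ji}^\top\in\mathbb R^{D\times D}$ have norm at most $B/\sqrt d$. Put $W_i=\sum_jA_{ij}A_{ij}^\top$. There is $\mathsf C\succeq0$, with identity diagonal blocks and at most $C_d$ nonzero entries per row, such that*
$$\frac12\sum_{i\ne j}\langle A_{ij},\mathsf C_{ij}\rangle\ge\sum_i\operatorname{Tr}W_i^{1/2}-\varepsilon N.$$

*Proof.* Fix a small $\delta>0$ and a large integer $\ell$, and assume that balls of radius $\ell+2$ are hypertrees. Put $R_i=(W_i+\delta^2I)^{1/2}$ and $T_{ij}=R_i^{-1}A_{ij}$. Then
$$\|T_{ij}\|=O(d^{-1/2}),\qquad \sum_jT_{ij}T_{ij}^\top+\delta^2R_i^{-2}=I.$$
Take independent standard Gaussian vectors $\xi_i^h$. Define $Y^0_{i\to a}=\xi_i^0$ and, for $1\le h\le\ell$,
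$$Y^h_{i\to a}=\delta R_i^{-1}\xi_i^h+\sum_{b\ni i,\ b\ne a}\ \sum_{j\in b\setminus i}T_{ij}Y^{h-1}_{j\to b}.$$
Define $Y_i^h$ in the same way with no factor excluded. The summands are independent. By induction, each of these vectors has covariance at most $I$ and equal to $I-O(1/d)$.

The vectors $Y_i^h$ and $Y^h_{i\to a}$ involve only the noises $\xi_v^{h-\operatorname{dist}(i,v)}$. Hence the $Y_i^h$ are independent over $h$. For a fixed factor $a$, the $Y^h_{l\to a}$ are independent over $l\in a$ and $h$. Since $Y_i^h=Y^h_{i\to a}+\sum_{l\in a\setminus i}T_{il}Y^{h-1}_{l\to a}$, distinct $i,j\in a$ satisfy
$$\operatorname{Cov}(Y_i^h,Y_j^{h'})=T_{ij}\mathbf 1_{h'=h-1}+T_{ji}^\top\mathbf 1_{h'=h+1}+O(1/d).$$

Let $\mathsf C$ be the covariance of $(\ell^{-1/2}\sum_{h=1}^\ell Y_i^h)_i$, with its diagonal blocks increased to $I$. It vanishes beyond distance $2\ell$, and
$$\frac12\sum_{i\ne j}\langle A_{ij},\mathsf C_{ij}\rangle=\Big(1-\frac1\ell\Big)\sum_i\operatorname{Tr}(R_i^{-1}W_i)+O(N/\sqrt d).$$
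Finally, $\operatorname{Tr}(R_i^{-1}W_i)\ge\operatorname{Tr}W_i^{1/2}-\delta D$ and $\operatorname{Tr}W_i^{1/2}\le DB\sqrt k$. Choose $\delta$ and $\ell$, and then $d$. ∎

### B.2 Proof of Proposition 4.3

**Positivity.** Define the $D\times D$ kernel
$$b_s(f;w_1,\dots,w_k)=\nabla g_s(w_1)^\top\,\partial_{12}f\big(g_s(w_3),\dots,g_s(w_k)\big)\,\nabla g_s(w_2).$$
With $f\sim\mathcal P$ and independent uniform $w_j$,
$$r(s)=\mathbb E\operatorname{Tr}\Big((k-1)\,\mathbb E\big[b_sb_s^\top\mid w_1\big]\Big)^{1/2}.\tag{4}$$
All the $b_s$ lie in one finite-dimensional space of kernels. On this space the right side of (4) is continuous, positively homogeneous, and zero only at the zero kernel. By multi-affinity, $b_s$ is the heat evolution of $b_0$ on $\mathbb T^{kD}$, and heat evolution is injective. This proves the second claim. It also shows that, when $r>0$, the family $\{b_s/r(s):s\ge0\}$ is bounded and equicontinuous.

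**Smooth controls.** The functional $\mathcal R$ is continuous in $\sigma\in L^2$, and hence in the terminal value of $M$. Indeed, $L^2$ convergence of $\sigma$ gives $L^1$ convergence of $\Gamma(Q_t,S_t)$, and the Powers–Størmer inequality states that
$$\|X^{1/2}-Y^{1/2}\|_F^2\le\|X-Y\|_*\qquad(X,Y\succeq0).\tag{5}$$

Take a nearly optimal control. Condition its terminal value on the Brownian increments over a fine grid, apply the Ornstein–Uhlenbeck semigroup for a short time, and shrink slightly toward $0$. We may thus assume that the terminal value is $G(\xi)$, where $\xi\in\mathbb R^I$ lists the normalized increments. The function $G$ has mean zero, bounded derivatives, and values in a compact subset of $\operatorname{int}K$.

For $\alpha\in[0,1]^I$ and $v\in\mathbb R_+^I$, with coordinatewise products, put
$$G^\alpha(x)=\mathbb EG(x+\sqrt{1-\alpha}\,\xi),\qquad U=\sum_lv_l\,\big(\partial_lG^\alpha\,\partial_lG^{\alpha\top}\big)(\sqrt\alpha\,\xi),$$
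$$\Lambda(\alpha,v)=\mathbb E\Big\|\Gamma\big(\operatorname{Cov}G^\alpha(\sqrt\alpha\,\xi),\,\mathbb EU\big)^{1/2}U^{1/2}\Big\|_*.$$
The function $\Lambda$ is continuous, and homogeneous of degree one in $v$. By Itô's formula, $\mathcal R(M)=\int\Lambda(\alpha,\dot\alpha)\,dt$. Here the path $\alpha(t)$ raises blocks of coordinates from $0$ to $1$ in succession, one block per grid interval.

**Separating frequencies.** Let $\lambda$ be a large integer. Put $\lambda_l=\lambda^b$ for $l$ in block $b$, and $\alpha_l(s)=e^{-\lambda_l^2s}$. Fix $\delta>0$, and let $s$ decrease from $\infty$ to $0$. While block $b$ moves from $\delta$ to $1-\delta$, the earlier blocks equal $1-o(1)$ and the later blocks equal $o(1)$ as $\lambda\to\infty$. The rest of the path has length $O(\delta)$. Homogeneity and uniform continuity therefore give
$$\int_0^\infty\Lambda\big(\alpha(s),-\alpha'(s)\big)\,ds\longrightarrow\mathcal R(M)\qquad(\lambda\to\infty).$$

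**Passing to the torus.** Fix a large $\lambda$. On $\mathbb T^{Ip}$, define
$$X_l(w)=\sqrt{2/p}\,\sum_{j=1}^p\cos(\lambda_lw_{lj}),\qquad g=G\circ X.$$
Fix $s$, and let $w'$ be $w$ plus independent $N(0,s)$ noise. Given $w$, each $X_l(w')$ is a sum of independent terms of size $O(p^{-1/2})$. Its mean is $\sqrt{\alpha_l}X_l(w)$, and its variance tends to $1-\alpha_l$ in probability as $p\to\infty$. The central limit theorem gives
$$g_s(w)=G^\alpha(\sqrt\alpha X(w))+o_{\mathbb P}(1),\qquad \mathbb E[\partial_lG(X(w'))\mid w]=\partial_lG^\alpha(\sqrt\alpha X(w))+o_{\mathbb P}(1).$$
One coordinate of $w'$ changes $X(w')$ by $O(p^{-1/2})$, so
$$\partial_{w_{lj}}g_s=-\lambda_l\sqrt{2/p}\,\Big(\sqrt{\alpha_l}\,\sin(\lambda_lw_{lj})\,\mathbb E[\partial_lG(X(w'))\mid w]+O(p^{-1/2})\Big).$$

Now $X(w)$ converges in law to $\xi$, and $\frac2p\sum_j\sin^2(\lambda_lw_{lj})\to1$. Hence the bounded matrix $\nabla g_s\nabla g_s^\top$ converges in law to $U$, with $v_l=\lambda_l^2\alpha_l=-\alpha_l'$.

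The mean of $g$ tends to zero, so we may subtract it and remain inside $\operatorname{int}K$. Then $r(s)\to\Lambda(\alpha(s),-\alpha'(s))$ for every $s$, and Fatou's lemma gives the required bound for large $p$. Finally, replace $g$ by a Fejér mean. These means preserve the mean and the range constraint and converge in $C^1$, so Fatou's lemma applies again. ∎

### B.3 Proof of Proposition 4.4

The off-diagonal blocks of $\nabla_w^2\Psi$ are
$$A_{ij}=-\frac1{\sqrt d}\sum_{a\ni i,j}b_s(f_a;w_i,w_j,\dots),$$
with the arguments of $f_a$ reordered accordingly. Delete the $o(N)$ factors on short cycles, and apply Lemma B.2 to $A_{ij}/r(s)$. By Section B.2, its constant $B$ can be chosen independently of $s$.

If $\Omega$ is large and $\delta$ is small, $P(w)\le\delta$ forces the empirical law of the $w_i$ to be weakly close to uniform. Apply Lemma B.1 with colors $w_i$ and the equicontinuous family $b_s/r(s)$. On average over $i$, it shows that $r(s)^{-2}\sum_jA_{ij}A_{ij}^\top$ is close to $r(s)^{-2}(k-1)\mathbb E[b_sb_s^\top\mid w_1=w_i]$. Using (4) and restoring the deleted factors, we obtain a matrix $\mathsf C$ with
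$$\frac12\sum_{i\ne j}\langle A_{ij},\mathsf C_{ij}\rangle\ge(1-\varepsilon)\,r(s)N.\tag{6}$$
This holds simultaneously for all such $w$ and all $s\ge0$.

We now compute $\frac12\langle\mathsf C,\nabla_w^2\Phi\rangle$ for $\Phi=\Psi(w,\tau^2+(LP)^n)$. Besides (6), there are three contributions.

- Since $H$ is affine in each $m_i$, the diagonal blocks of $\nabla_w^2\Psi$ contribute $\sum_i\langle\partial_iH,\frac12\Delta g_s(w_i)\rangle=\partial_s\Psi=-\Theta$.
- The terms of $\nabla^2P$ in which both derivatives fall on the same $c_\omega$ or $\bar c_\omega$ form a block-diagonal matrix of trace $-2\sum_\omega|\omega|^2|c_\omega|^2$. They contribute $\Theta\chi$.
- Every other term of $\nabla_w^2\Phi$ has entries $O(1/N)$. The matrix $\mathsf C$ has $O(N)$ nonzero entries, each at most $1$ in absolute value. These terms contribute $O(1)$.

On the other hand, $\mathsf C\succeq0$ and $\|\mathsf C\|\le C_d$ give $\langle\mathsf C,\nabla_w^2\Phi\rangle\le C_d\operatorname{Tr}(\nabla^2_w\Phi)_+$. This proves (3). ∎

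### B.4 Proof of Theorem 4.2

If $\mathrm{ALG}=0$, take $g=0$ and $J=0$. Otherwise let $\varepsilon$ be small. By Proposition 4.3, choose $g$ and $0<\tau_1<\tau_0$ with
$$\int_{\tau_1}^{\tau_0}2\tau\,r(\tau^2)\,d\tau\ge\mathrm{ALG}-2\varepsilon.$$
Choose $n$ so that $r(s')\ge(1-\varepsilon)r(s)$ whenever $s\le\tau_0^2+1$ and $s\le s'\le s+1/n$. Take $\Omega,\delta,d_0$ from Proposition 4.4, and fix $d\ge d_0$. Set
$$J=\lfloor c_*/\nu^2\rfloor,\qquad \kappa=C_*\nu^2/T.$$
The remaining constants are chosen in the order $L,\eta,\beta,c_*,C_*,T,\nu$. The limit $N\to\infty$ is taken last.

**Step 1: regularity.** Each $m_i$ is a function of $u_i,w_i,\tau$ and the finitely many averages $c_\omega$, with bounded derivatives of every order. Degrees are bounded. By the chain rule, each entry of $\nabla_w\Phi$ is a Lipschitz function of $\tau$, of boundedly many nearby coordinates, and of boundedly many averages of local functions. The same is true of $(\nabla_w^2\Phi)h$ for fixed $h$ with $\|h\|_\infty\le1$.

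Write $y=(w,\sqrt N\tau,u)$ and $A(y)=\nabla_w^2\Phi$. Uniformly in $N$, we obtain:

- **(a)** $\Phi/N$, $\partial_\tau\Phi/N$, and all entries of $\nabla_w\Phi$ and $\nabla_u\Phi$ are bounded.
- **(b)** $\|\nabla_y^2\Phi\|\le C_0L^{2n}$ with $C_0$ independent of $L$, and the rows of $A$ have bounded $\ell^1$ norm.
- **(c)** $|(A(y)-A(y'))h|\le C\|h\|_\infty|y-y'|$.
- **(d)** Changing $\tau$ and each entry of $u$ by at most $t$ changes $\partial_\tau\Phi/N$, each entry of $\nabla_w\Phi$, and $A$ in operator norm by $O(t)$.

Put $\eta=1/(C_0L^{2n})$. By (a), $\tau$ moves by at most $CC_*\nu^2$ per epoch, and $\|u\|_\infty\le C\kappa^2TJ=O(\nu^2)$ throughout the run.

**Step 2: the gain of an epoch.** Let $G_0,\dots,G_{T-1}$ be the values of $\nabla_w\Phi$ used in an epoch, and put $\mathcal E=\sum_t|G_t|^2$. Expanding around the kicked point shows that the kick loses at most
$$|G_0|\,\nu\sqrt{DN}+C\nu^2N\le\tfrac\eta4|G_0|^2+C_1\nu^2N.$$
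For small $\kappa$, the descent lemma then gives
$$\text{gain of the epoch}\ \ge\ \frac\eta4\,\mathcal E+(1-\varepsilon)\sum_t|\partial_\tau\Phi|\,|\Delta\tau_t|-C_1\nu^2N.\tag{7}$$
Over the whole run, the last terms sum to at most $C_1c_*N$. We will choose $c_*$ with $C_1c_*\le\varepsilon$. Since $\Phi/N$ is bounded,
$$\sum_{\text{epochs}}\mathcal E\le C_2N,\tag{8}$$
where $C_2$ does not depend on $C_*,T,\nu$.

**Step 3: the embeddings stay equidistributed.** After the first kick, the $w_i$ are still independent and uniform on the torus. So $P=o(1)$ in probability, and $\nabla_{w_i}\Phi=\nabla_{w_i}\Psi(w,\tau_0^2)+o(1)$ uniformly in $i$. The variable $\Psi(w,\tau_0^2)$ has mean zero and variance $O(N)$, so $\Phi=o(N)$ in probability.

Suppose $i$ lies on no short cycle. Given $w_i$, the vector $\nabla_{w_i}\Psi$ is $d^{-1/2}$ times a sum of $d$ independent terms. A term has positive expected conditional variance whenever the kernel $b_{\tau_0^2}$ of its table is nonzero. Since $r>0$, this holds for a positive fraction of all terms. By Chebyshev's inequality, $|G_0|^2\ge c_0N$ with probability $1-o(1)$, where $c_0>0$ does not depend on $L$. We work on this event.

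The first gradient step gains at least $\eta c_0N/2$. Put $h_0=\eta c_0/4$, and require $C_1c_*\le\min(\varepsilon,h_0/2)$. Then $\Phi\ge h_0N$ at the start of every later epoch.

We also have $|\Phi|\le CN(e^{-s/2}+\|u\|_\infty)$, with $C$ independent of $L$. So for small $\nu$, every later epoch starts with
$$s\le S:=C'\log L,\qquad P\le S^{1/n}/L.$$
Fix $L$ so large that the last quantity is at most $\delta$.

**Step 4: most epochs are calm.** Choose $\beta>0$ with $C_d\beta\le\frac\varepsilon2\min_{[0,S]}r$. Call an epoch *curved* if $\operatorname{Tr}A_+>\beta N$ at its start, before the kick. Call it *calm* if it is not the first epoch, is not curved, and has $\mathcal E\le\nu N$.

We claim that for small $\nu$, conditionally on the past, a curved epoch satisfies
$$\mathbb E\,\mathcal E\ge B_T\,\nu^2N,\qquad B_T=\frac{D\big((1+\eta\beta/D)^T-1\big)^2}{4\eta^2T}.\tag{9}$$
Implied constants in the proof of this claim may depend on $C_*$ and $T$.

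Let the kick be $\nu\xi$. Compare the epoch with the deterministic run that omits the kick, whose gradients we denote by $G_t^0$. Let $e_t$ be the difference between the two embedding vectors. By (d),
$$e_0=\nu\xi,\qquad e_{t+1}-e_t=\eta(G_t-G_t^0)=\eta\bar A_te_t+O(\nu^2)\quad\text{entrywise}.$$
Here $\bar A_t$ is the average Hessian on the segment between the two embedding vectors, at the epoch's initial $\tau$ and $u$. By (b), $\|e_t\|_\infty=O(\nu)$, and hence $|G_t-G_t^0|=O(\nu\sqrt N)$.

If $\sum_t|G_t^0|^2>\nu N$, then $\mathcal E\ge\nu N/2$, and (9) follows. Otherwise both runs stay within $O(\sqrt{\nu N})$ of the start. Let $A$ be the Hessian there. Property (c) gives $|(\bar A_t-A)e_t|=O(\nu^{3/2}\sqrt N)$, so in Euclidean norm
$$\eta\sum_tG_t=\eta\sum_tG_t^0+\nu\big((I+\eta A)^T-I\big)\xi+O(\nu^{3/2}\sqrt N).$$
The first term on the right is deterministic, and the second is centered. Therefore
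$$\eta^2T\,\mathbb E\,\mathcal E\ge\tfrac12\nu^2\big\|(I+\eta A)^T-I\big\|_F^2-O(\nu^3N).$$
The positive parts of the $DN$ eigenvalues of $A$ have average greater than $\beta/D$. Jensen's inequality now gives (9).

By (8) and (9), the expected number of curved epochs is at most $C_2/(B_T\nu^2)$. By (8), at most $C_2/\nu$ epochs have $\mathcal E>\nu N$. Since $B_T\to\infty$, the expected fraction of non-calm epochs becomes arbitrarily small when we take $T$ large and then $\nu$ small.

**Step 5: sharpening collects the integral.** Consider a calm epoch that starts with $\tau\ge\tau_1$. Step 3, Proposition 4.4 and (d) show that at its start
$$(1-\chi)\,\Theta\ge(1-2\varepsilon)\,r(s)N,\qquad \partial_\tau\Phi=-2\tau\Theta+O(\nu^2N).$$
Since $\chi$ is bounded and $s\le S$, the ratio $|\Theta|/N$ is bounded below. If $\Theta>0$, then $0\le\chi<1$. In that case $s-\tau^2<1/n$ and $\Theta\ge(1-2\varepsilon)r(s)N$.

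During a calm epoch, $\partial_\tau\Phi$ changes by $O(\sqrt\nu\,N)$, by (b). So for small $\nu$, every step of the epoch has two properties:

1. $|\partial_\tau\Phi|\ge c_1N$, where $c_1>0$ does not depend on $C_*,T,\nu$.
2. If the step decreases $\tau$ and meets $[\tau_1,\tau_0]$, then $|\partial_\tau\Phi|\ge(1-4\varepsilon)\,2\tau\,r(\tau^2)N$.

By the first property, the middle term of (7) is at least $(1-\varepsilon)C_*c_1^2\nu^2N$ in such an epoch. Choose $C_*$ so large that $J/2$ such epochs would contradict the boundedness of $\Phi/N$.

Now choose $T$ and $\nu$ by Step 4 and Markov's inequality. We can ensure that, with probability at least $1-\varepsilon/2$, at least half of the epochs are calm and the others move $\tau$ by a total of at most $\varepsilon/\max_{[\tau_1,\tau_0]}2\tau r(\tau^2)$.

On this event $\tau$ must fall below $\tau_1$. Its downward steps up to that time cover $[\tau_1,\tau_0]$, and each has length $O(\kappa)$. Summing (7) and using the second property gives
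$$\Phi_{\rm final}\ge(1-\varepsilon)(1-4\varepsilon)(\mathrm{ALG}-4\varepsilon)N-\varepsilon N-o(N).$$
Rounding does not increase the energy. Rescaling $\varepsilon$ completes the proof. ∎

### B.5 Proof of Theorem 4.5

We first show that a martingale coupled to a Gaussian field in discrete time cannot beat ALG.

**Lemma B.3.** *Let $(Q_t)_{t\in[0,1]}$ be Lipschitz and nondecreasing, with $Q_0=0$, and let $\theta\in\mathbb R$. Suppose that for every $\ell$ there is an adapted sequence $(M_b,Z_b)_{b=0}^\ell$, starting at $(0,0)$, such that:*

- *$M$ is a $K$-valued martingale with $\mathbb EM_bM_b^\top=Q_{b/\ell}$;*
- *$Z_b-Z_{b-1}$ is independent of the past and has law $N\big(0,\zeta(Q_{b/\ell})-\zeta(Q_{(b-1)/\ell})\big)$;*
- *$\mathbb E\langle M_\ell,Z_\ell\rangle\ge\theta$.*

*Then $\theta\le\mathrm{ALG}$.*

*Proof.* We may use the filtration generated by the sequence. Put $\Gamma_t=\Gamma(Q_t,\dot Q_t)$, and realize $Z$ as $\int\Gamma_t^{1/2}dB_t$ at the grid times. Sample $M_b$ from its conditional law given the past and $Z_b$. For the randomness, use the increment of an independent Brownian motion over the $b$-th interval.

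Conditional expectations of $M_\ell$ now form a control $\int\sigma\,d(B,B')$ that agrees with $M_b$ on the grid. The Itô isometry gives
$$\theta\le\int_0^1\mathbb E\|\Gamma_t^{1/2}\sigma_t\|_*\,dt.$$
The covariance $Q^\ell_t$ of this control is nondecreasing and agrees with $Q_t$ on the grid. So $Q^\ell\to Q$ uniformly. Extend both by constants outside $[0,1]$, and extend $\Gamma_t$ by zero.

Delay the control by a time $U$ uniform on $[0,h]$, read from an earlier independent Brownian segment. The result is a control $\tilde M$ with
$$\tilde Q_t=\mathbb EQ^\ell_{t-U},\qquad \tilde S_t=(Q^\ell_t-Q^\ell_{t-h})/h.$$
Let $\ell\to\infty$ and then $h\to0$. By Lebesgue differentiation, $\tilde\Gamma_t=\Gamma(\tilde Q_t,\tilde S_t)$ tends to $\Gamma_t$ in $L^1$. Since $\int\mathbb E\|\sigma_t\|_F^2\,dt\le1$, Cauchy–Schwarz and (5) give
$$\mathcal R(\tilde M)=\int_0^1\mathbb E\|\tilde\Gamma_{t+U}^{1/2}\sigma_t\|_*\,dt\ge\theta-\Big(\mathbb E\int_0^1\|\tilde\Gamma_{t+U}-\Gamma_t\|_*\,dt\Big)^{1/2}.$$
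The last term tends to zero, because translation is continuous in $L^1$. ∎

**Exposing the seeds.** Fix an instance and an $R$-local rule. Set $m_i=0$ for every variable whose ball of radius $2R+2$ is not a hypertree. This changes $H(m)$ and $H(\mathbb Em)$ by $o(N)$.

Generate the seed of each variable $v$ from a scalar Brownian motion $B_v$ on $[0,1]$, and let $M_i(t)=\mathbb E[m_i\mid\mathcal F_t]$. Then $dM_i=\sum_v\sigma_{iv}\,dB_v$, where $\sigma_{iv}=0$ if $\operatorname{dist}(i,v)>R$. By Itô's formula,
$$\mathbb EH(m)-H(\mathbb Em)=\frac12\,\mathbb E\int_0^1\sum_v\sum_{i\ne j}\sigma_{iv}^\top\,\partial_{ij}H\,\sigma_{jv}\,dt.$$

Fix $v$, and root the surrounding hypertree at $v$. Each contributing pair is either a parent and child or two siblings in one factor. A variable has at most $k-2$ such siblings, and $\|\partial_{ij}H\|=O(d^{-1/2})$. Also $\sum_v\mathbb E\int|\sigma_{iv}|^2dt\le1$. So sibling pairs contribute $O(N/\sqrt d)$ in total.

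If $i$ was not set to zero and $0<\operatorname{dist}(i,v)\le R$, let $j$ be the parent of $i$ toward $v$, and put $\gamma_{iv}=\partial_{ij}H\,\sigma_{jv}$. Otherwise put $\gamma_{iv}=0$. Then
$$\sum_v\gamma_{iv}\gamma_{iv}^\top\preceq\Gamma_i:=\sum_j\partial_{ij}H\Big(\sum_v\sigma_{jv}\sigma_{jv}^\top\Big)\partial_{ij}H^\top.$$
Let $Z_i$ be $\sum_v\int\gamma_{iv}\,dB_v$, plus an integral against fresh Brownian noise chosen so that the quadratic variation is $[Z_i]_t=\int_0^t\Gamma_i$. For a uniformly random variable $I$, revealed at time zero, we obtain
$$\frac{\mathbb EH(m)-H(\mathbb Em)}N=\mathbb E\langle M_I(1),Z_I(1)\rangle+O(d^{-1/2})+o(1).\tag{10}$$
Since $\mathbb E|Z_I(1)|^2\le C(\mathcal P)$, the first assertion follows.

**The field becomes Gaussian.** Suppose the second assertion fails. Then there is a sequence of instances and rules with $d\to\infty$ and $\mathbb E|M_I(0)|^2\to0$, along which the left side of (10) exceeds $\mathrm{ALG}+\varepsilon$. We may take $N$ arbitrarily large relative to $d$ and $R$. We may also assume that the conclusion of Lemma B.1 eventually holds for each fixed color set and accuracy.

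Put $Q_t=\mathbb EM_I(t)M_I(t)^\top$. After a deterministic change of time, $\operatorname{Tr}Q_t$ is affine, so $Q$ is $1$-Lipschitz. Pass to a subsequence on which $Q$ converges uniformly. We claim that for each rational $t$,
$$\mathbb E\big\|[Z_I]_t-\zeta(Q_t)+\zeta(0)\big\|\to0.\tag{11}$$

Take a grid of mesh $1/\ell$ that contains $t$. Up to the $o(N)$ exceptional variables,
$$[Z_i]_t=\frac1d\sum_{a\ni i}\ \sum_{j\in a\setminus i}\int_0^t\partial_{ij}f_a\;d[M_j]\;\partial_{ij}f_a^\top.$$
On each grid interval $b$, freeze the arguments of $\partial_{ij}f_a$ at the left endpoint. Write $\Delta_b$ for increments over the interval, and $\operatorname{osc}_b$ for the largest deviation from the left endpoint. The error is at most
$$\frac Cd\sum_{a\ni i}\ \sum_{\substack{j,l\in a\setminus i\\ j\ne l}}\ \sum_b\operatorname{osc}_b(M_l)\,\operatorname{Tr}\Delta_b[M_j].$$

Both the frozen sum and this bound are averages over $a\ni i$ of continuous functions of the table and of the other variables' colors, where the color of $j$ is
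$$\big(M_j(b/\ell),\ \operatorname{osc}_b(M_j),\ \Delta_b[M_j]\big)_b.$$
The martingales are bounded, so $\mathbb E(\operatorname{Tr}[M_j]_1)^2\le C$. We may therefore truncate the colors to a compact set at an arbitrarily small average cost. Their empirical law concentrates, because the seed dependence has finite range. Lemma B.1 then lets us replace the neighbors by independent copies of the color of $I$.

By Doob's inequality, $\mathbb E\operatorname{osc}_b(M_I)\le2\ell^{-1/2}$, so the error is $O(\ell^{-1/2})+o(1)$. Since $\mathbb EM_I\to0$, the frozen sum becomes
$$\sum_{b\le\ell t}\Gamma\big(Q_{(b-1)/\ell},\Delta_bQ\big)+o(1)=\zeta(Q_t)-\zeta(0)+O(1/\ell)+o(1).$$
Letting $\ell\to\infty$ proves (11).

**Passing to the limit.** Fix a grid, and take a subsequential weak limit of the grid values of $(M_I,Z_I)$. The martingale property of the bounded process $M_I$ survives. The expectation in (10) converges, because $Z_I(1)$ is bounded in $L^2$.

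For $\lambda\in V$, consider the martingale $\exp\big(\mathrm i\langle\lambda,Z_I\rangle+\frac12\lambda^\top[Z_I]\lambda\big)$, stopped when $\operatorname{Tr}[Z_I]$ exceeds a large constant. Together with (11), it shows that for grid times $t<t'$ and uniformly bounded $\mathcal F_t$-measurable $Y$,
$$\mathbb E\big[Ye^{\mathrm i\langle\lambda,Z_I(t')-Z_I(t)\rangle}\big]-e^{-\frac12\lambda^\top(\zeta(Q_{t'})-\zeta(Q_t))\lambda}\,\mathbb EY\to0.$$
So the limiting increments of $Z$ are Gaussian and independent of the past. Lemma B.3 applies with $\theta=\mathrm{ALG}+\varepsilon$, which is a contradiction. ∎

### B.6 Proof of Corollary 4.6

For Max-$q$-Cut, all variables with a treelike ball have the same mean output $\bar m$. Since $f(m_1,m_2)=\frac1q+\langle m_1,m_2\rangle$,
$$H(\mathbb Em)=-\tfrac12\sqrt d\,|\bar m|^2N+o(N).$$
If $|\bar m|^2\le\delta/2$, apply the second bound of Theorem 4.5. Otherwise its first bound makes $\mathbb EH$ negative for large $d$.

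For shift-symmetric $\mathcal P$, add independent uniform $y_i\in\mathbb Z_q$ to the seeds. Run the algorithm on the tables $f_a(\cdot+y_a)$, and shift its output at $i$ by $y_i$. Averaged over the instance, the expected energy is unchanged.

Suppose the ball of $i$ is a hypertree. Propagating table symmetries outward from $i$ gives a vector $h$, with $h_i=1$, that preserves every table in the ball. Replacing $y$ by $y+h$ leaves the algorithm's input at $i$ unchanged and shifts its final output by one. Hence $\mathbb Em_i=0$ given the instance, and Theorem 4.5 applies.

In both cases the exceptional instances contribute $o(N)$, because $H/N$ is bounded for fixed $d$. ∎

### B.7 Proof of Corollary 4.7

Take $q=2$ and $f=\mathbf 1[x_1=x_2]$. An assignment then cuts $dN/4+\sqrt d\,H$ edges. We use two published results.

- The maximum cut of a random $d$-regular graph is w.h.p. $\big(\frac d4+\frac{\mathsf P_*}2\sqrt d+o_d(\sqrt d)\big)N$ (Dembo et al., 2017).
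- Under the no-overlap-gap condition, for every $\varepsilon>0$ and all large $d$, some local algorithm cuts at least $\big(\frac d4+(\frac{\mathsf P_*}2-\varepsilon)\sqrt d\big)N-o(N)$ edges of a locally treelike $d$-regular graph (El Alaoui et al., 2023).

The second result and Corollary 4.6 give $\mathrm{ALG}\ge\mathsf P_*/2$. Theorem 4.2 and the first result then prove the claim. Conditioning on the graph being simple preserves high-probability statements. ∎

## C Limitations

The results concern random instances and identify the term of order $\sqrt d$ as $d\to\infty$. They give no worst-case guarantee, and no sharp one at small degree.

The embedding dimension and the number of steps do not depend on $N$, but the proof makes them very large. The decoder comes from a nearly optimal control, and the training uses small random kicks. We make no claim about standard GNN architectures or about free logits alone.

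Theorem 4.2 holds for every $\mathcal P$, but optimality among all local algorithms is proved only for the models of Corollary 4.6. When the tables create local biases, as in $k$-SAT, biased algorithms may exceed ALG. Theorem 4.5 does not constrain nonlocal algorithms.
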